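# All the cumulants of the random matrix product for a Lévy potential and a white noise mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Texier obtained a single-integral formula for the variance of the logarithm of the transfer matrix of the one-dimensional Schrödinger equation with a Lévy noise potential. We extend it to cumulants of every order, and to the mixed model which also contains an independent Gaussian white noise mass. Each cumulant follows from the Fourier transform of the invariant distribution by finitely many quadratures. The only assumptions are that the disorder is non-degenerate and that the large jumps have a moment of some positive order. The proof rests on an exact formula for the Laplace transform, with respect to the length, of the moments of the wave function. This formula proves the secular equation proposed for the generalized Lyapunov exponent $\Lambda(q)$, for non-integer $q>0$ below the tail exponent of the jumps. It also gives $\Lambda(q)=\Lambda(-2-q)$, for Dirichlet initial data, whenever the wave function has nodes with positive probability.

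## 1 Introduction

The theorems of Furstenberg [1], Tutubalin [2] and Le Page [3] show that the logarithm of the norm of a random matrix product behaves much like a sum of independent variables (see [4]). Its cumulants grow linearly, at rates $\gamma_n$ whose generating function $\Lambda(q)=\sum\gamma_nq^n/n!$ is the generalized Lyapunov exponent (GLE). These theorems do not give the values of the rates.

For the Schrödinger equation with a Lévy noise potential, the Fourier transform $\hat f$ of the invariant distribution solves a second order differential equation. This goes back to Frisch and Lloyd [5], Halperin [6] and Kotani [7], and it yields $\gamma_1$. Texier [8] found, by a formal perturbative calculation, that it also yields the variance:
$$\gamma_2=\int_0^\infty\frac{ds}{s}\,\mathrm{Re}\Big[\Big(2\gamma_1-i\frac{d}{ds}\Big)\hat f(s)^2\Big].\tag{1.1}$$
Among the problems left open in [8] are the higher cumulants, an analogue of (1.1) for a random mass, models involving all three Iwasawa factors, and the validity of Vanneste's symmetry $\Lambda(q)=\Lambda(-2-q)$ [9].

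Variance formulae for further products were given in [10]. Higher cumulants have been computed for Gaussian white noise [11], for Cauchy noise [12], and at high energy [13]. Refs. [12,13] start from a secular equation, inferred from a boundary condition proposed in [14,8]. Multichannel Gaussian noise is studied in [15]. For a white noise mass, the variance is known as a multiple integral [16,17], and the Lyapunov exponent of the mixed model was studied in [18]. Here we treat general Lévy noise, at arbitrary energy and to all orders.

Let $Y$ be a Lévy process with Lévy measure $\varpi$ and $\langle e^{-isY(x)}\rangle=e^{-x\mathcal L(s)}$. Let $W(x)=\mu x+\sqrt g\,B(x)$, where $B$ is an independent Brownian motion and $g\ge0$. We set $\mu=0$ if $g=0$. For real $E$, the equation $-\psi''+(W'^2-W''+Y')\psi=E\psi$ is understood as the Stratonovich system
$$d\psi=\chi\,dx-\psi\circ dW,\qquad d\chi=\psi\,(dY-E\,dx)+\chi\circ dW.\tag{1.2}$$
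The case $g=0$ is that of (1.1), and $Y=0$ is the Dirac equation with a white noise mass.

The solution is $\vec x(x)=(\chi,\psi)^{\rm T}=\Pi_x\vec x_0$ with $\Pi_x\in\mathrm{SL}(2,\mathbb R)$. Unless stated otherwise, $\vec x_0=(1,0)^{\rm T}$. Throughout the paper we assume

**(H)** *either $Y$ is random, or $g>0$ and $Y(x)\not\equiv Ex$.*

This excludes only deterministic and triangular products. The tail exponent of the jumps is
$$\alpha=\sup\Big\{p\ge0:\int_{|v|>1}|v|^p\,\varpi(dv)<\infty\Big\}\in[0,\infty].$$

For real $q$, let $Z_q(x)=\langle\|\vec x(x)\|^q\rangle$, and define $\Lambda(q)$ as the abscissa of convergence of $\int_0^\infty e^{-\lambda x}Z_q(x)\,dx$. If $\alpha>0$, this equals $\lim x^{-1}\ln Z_q(x)$ for $0<q<\alpha$ and for small $|q|$, and the $n$-th cumulant of $\ln\|\vec x(x)\|$ is $\gamma_nx+O(1)$ (§2.1). We take cumulants of the envelope $\|\vec x\|$ because $\psi(x)$ can vanish with positive probability at a fixed $x$.

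### 1.1 Main results

Let $\hat f(s)=\int e^{-isz}f(dz)$, where $f$ is the invariant distribution of $z=\chi/\psi$. Put
$$P(s)=1+2igs,\qquad w=P^{\mu/g},\qquad I=w\hat f^{\,2},$$
with $w=1$ if $g=0$.

**Theorem 1.** *Assume (H) and $\alpha>0$. Then $I$ has no zero on $[0,\infty)$, and $\gamma_1=-\frac12\,\mathrm{Im}\,I'(0^+)$. Starting from $r_{-1}=0$, $r_0=1$, $\Theta_0=0$, define for $n\ge1$*
$$\Theta_n(s)=\int_s^\infty\frac{dt}{t}\bigg[I\sum_{k=1}^n\frac{\gamma_k}{k!}\,r_{n-k}-\frac i2I'r_{n-1}+\frac{\frac g2Ir_{n-2}-\Theta_{n-1}}{P}\bigg],\qquad r_n(s)=-i\int_0^s\frac{\Theta_n}{PI}\,dt.\tag{1.3}$$
*These improper integrals converge, and*
$$\boxed{\ \gamma_{n+1}=(n+1)!\,\lim_{s\to0^+}\mathrm{Re}\,\Theta_n(s)-g\,\delta_{n,1}\ }\tag{1.4}$$

The first two cases are
$$\gamma_2=-g+\int_0^\infty\frac{ds}{s}\,\mathrm{Re}\big[2\gamma_1I-iI'\big],\tag{1.5}$$
$$\gamma_3=3\int_0^\infty\frac{ds}{s}\,\mathrm{Re}\Big[\gamma_2I+\frac{gI-2\Theta_1}{P}+(2\gamma_1I-iI')\,r_1\Big].\tag{1.6}$$
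Thus (1.1) is the case $n=1$, $g=0$. The second variance formula of [8], for a fixed number of matrices, is extended to all orders in §4.4.

The proof involves the differential equation
$$(Pu')'+2i\mu u'=\Big[\frac a{s^2}+E+\frac{i(\lambda+\mathcal L(s))}{s}\Big]u,\qquad a=\frac{q(q+2)}4,\quad s>0.\tag{1.7}$$
Call a solution *recessive* if $\int_1^\infty|u|^2ds/s<\infty$.

**Theorem 2.** *Assume (H), and let $q\in(-1,\alpha)$ be non-integer. For $\lambda>0$, Eq. (1.7) has a unique recessive solution with an expansion*
$$s^{q/2}u(s)=1+\sum_{1\le j<q+1}c_js^j+\omega(q,\lambda)\,s^{q+1}+o(s^{q+1}),\qquad s\to0^+.\tag{1.8}$$
*For all $\lambda>0$ if $q<0$, and all $\lambda>\Lambda(q)$ if $q>0$,*
$$\boxed{\ \int_0^\infty e^{-\lambda x}\big\langle|\psi(x)|^q\big\rangle\,dx=\frac{\Gamma(-q-1)\cos(\pi q/2)}{\mathrm{Im}\,\omega(q,\lambda)}\ }\tag{1.9}$$
*If $q>0$, then $\Lambda(q)$ is the largest positive root of $\mathrm{Im}\,\omega(q,\lambda)=0$.*

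For $g=0$, the last equation is the secular equation of [12,13]. The range $-1<q<0$ requires no moment assumption.

**Theorem 3.** *Assume (H). If $\psi$ vanishes somewhere on $(0,\infty)$ with positive probability, then $\Lambda(q)=\Lambda(-2-q)$ for all real $q$, infinite values included. If instead $Y(x)-Ex$ is nondecreasing and $\alpha>0$, the identity fails for every $q>0$.*

### 1.2 Outline

Section 2 collects the tools. Theorem 2 is proved in Section 3, Theorem 1 in Section 4 and Theorem 3 in Section 5. The two singular endpoints of (1.7) are analysed in the appendices. The letters $c,C$ denote positive constants that may change from line to line.

## 2 The Riccati process and the Fourier transform

### 2.1 Facts about random matrix products

Let $M_1,M_2,\dots$ be i.i.d. in $\mathrm{SL}(2,\mathbb R)$, and suppose that no probability measure on the projective line is invariant under the whole support of their law. We use three known results. The last two also require $\langle\|M_1\|^p\rangle<\infty$ for some $p>0$.

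* **(F1)** [19] The closed group generated by the support is non-amenable. Hence the averaged translation operator has spectral radius less than one on $L^2(\mathrm{SL}(2,\mathbb R))$, and so on $L^2$ of the hyperbolic plane.
* **(F2)** [1,20] The Lyapunov exponent is positive. The stationary measure is unique, and gives mass $O(t^\epsilon)$ to arcs of length $t$, for some $\epsilon>0$.
* **(F3)** [3,4] Uniformly for small complex $q$ and unit vectors $\vec x$,
$$\langle\|M_n\cdots M_1\vec x\|^q\rangle=e^{n\Lambda(q)}\big(c(q,\vec x)+O(e^{-\epsilon n})\big),$$
where $\Lambda$ and $c$ are bounded and holomorphic in $q$, and $c(0,\cdot)=1$.

We apply them to $M_1=\Pi_1$. Note first that $(e^W\psi)'=e^W\chi$, and that $\chi$ is continuous and nonzero where $\psi$ vanishes. So the zeros of $\psi$ are isolated, for any nonzero initial vector.

Suppose that $\Pi_1m=m$ almost surely, for a probability measure $m$. For $x\le1$, the two sides of $\Pi_xm=(\Pi_1\Pi_x^{-1})^{-1}m$ are independent, so $m_x=\Pi_xm$ is deterministic. For smooth $h$, the semimartingale $\int h\,dm_x$ therefore has no jumps and no Brownian part.

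If $Y$ is random, it follows that for almost every $x$ the measure $m_x$ is invariant under a nontrivial translation of $z$. Thus $m_x=\delta_\infty$, which is impossible because the zeros of $\psi$ are isolated. If $Y$ is not random, $m_x$ is invariant under dilations, hence carried by $\{0,\infty\}$. This is also impossible, since $Y(x)-Ex$ is then a nonzero linear function and the zeros of $\chi$ are isolated too. So (F1) applies.

For $0<q<\alpha$, Itô's formula gives $\langle\|\Pi_t\vec x\|^q\rangle\le e^{Ct}\|\vec x\|^q$. Hence (F2) and (F3) apply when $\alpha>0$, and (F3) gives the linear growth of the cumulants. By Fatou's lemma and compactness,
$$\int_0^1\langle|(\Pi_t\vec x)_2|^q\rangle dt\ge c\|\vec x\|^q,\qquad\int_0^1\langle\|M\Pi_t\vec x_0\|^q\rangle dt\ge c\|M\|^q$$
for all vectors $\vec x$ and matrices $M$. Independence of the increments then gives
$$\int_x^{x+1}\langle|\psi(t)|^q\rangle dt\ \asymp\ Z_q(x)\ \asymp\ \langle\|\Pi_x\|^q\rangle\qquad(0<q<\alpha).\tag{2.1}$$
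The last expression is submultiplicative, so $\Lambda(q)=\lim x^{-1}\ln Z_q(x)$. By Jensen's inequality, $\Lambda(q)\ge q\gamma_1>0$.

### 2.2 The generator

The generator of (1.2) maps $|\psi|^qh(z)$ to $|\psi|^q\mathcal A_qh(z)$, where
$$\mathcal A_q=-z^2\partial_z+qz+\mu D+\tfrac g2D^2+\mathcal J,\qquad D=2z\partial_z-q,$$
and $\mathcal J$ is the generator of the Lévy process $Y(x)-Ex$. Set
$$T_\mu u=-is\big[(Pu')'+2i\mu u'-Eu\big]-\mathcal Lu.$$
Since $\mathcal Je^{-isz}=(iEs-\mathcal L(s))e^{-isz}$, direct differentiation gives
$$\mathcal A_qe^{-isz}=s^{q/2}\,(T_\mu+ia/s)\,s^{-q/2}e^{-isz}.\tag{2.2}$$
Equation (1.7) is $(T_\mu+ia/s-\lambda)u=0$. The formal transpose of $T_\mu$ with respect to $ds/s$ is $T_{-\mu}$, and substitution shows that $T_{-\mu}(wu)=wT_\mu u$.

### 2.3 The recessive solution

Put $R=\mathrm{Re}\,\mathcal L\ge0$. For real $q$ and $\lambda$, the flux of a solution of (1.7) satisfies
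$$J:=\mathrm{Im}(P\bar uu')+\mu|u|^2,\qquad J'=\frac{\lambda+R}{s}|u|^2+2gs|u'|^2.\tag{2.3}$$

**Proposition 4.** *There are $\delta,\lambda_0>0$ with the following properties.*

*(a) For $q\in\mathbb C$ and $\mathrm{Re}\,\lambda>-\delta$, the recessive solutions form a one-dimensional space. Locally in $(q,\lambda)$ it has a holomorphic generator $u$, for which $\int_1^\infty|u|^2ds/s$ and $\sup_{s\ge1}s^{-3/4}|u|$ stay bounded.*

*(b) For real $q$ and $\lambda\ge\lambda_0$, every solution that is $O(s)$ at infinity is recessive.*

*(c) For real $q$ and $\lambda\ge0$, a nonzero recessive solution has $J<0$ everywhere.*

*(d) If $u$ is recessive, and $v$ is a recessive solution of $T_{-\mu}v=0$, then $P(vu'-v'u)+2i\mu uv\to0$ at infinity.*

This is proved in Appendix A. Appendix B establishes (1.8), shows that $\omega(q,\cdot)$ is analytic on $(0,\infty)$, and shows that
$$\mathrm{Im}\,\omega(q,\lambda)<0\qquad(-1<q<0,\ \lambda>0).\tag{2.4}$$

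## 3 The generating function and the secular equation

Fix a non-integer $q\in(-1,\alpha)$. As in the classical node-counting method [5,7], we use the fact that the Riccati process starts afresh at each zero of $\psi$. Let $\ell\in(0,\infty]$ be the first positive zero, and define
$$m(dz)=\Big\langle\int_0^\ell e^{-\lambda x}\psi^q\,\mathbf 1_{z(x)\in dz}\,dx\Big\rangle,\qquad F(q,\lambda)=\big\langle e^{-\lambda\ell}|\chi(\ell)|^q\,\mathbf 1_{\ell<\infty}\big\rangle.$$
The strong Markov property at the successive zeros gives
$$\int_0^\infty e^{-\lambda x}\langle|\psi|^q\rangle dx=m(\mathbb R)\sum_{n\ge0}F^n.\tag{3.1}$$
In §§3.1–3.2, $\lambda$ is large.

### 3.1 Evolution between two zeros

Let $N(z)=(1+z^2)^{q/2}$, so that $|\psi|^qN(z)=\|\vec x\|^q$.

**Lemma 5.** *For large $\lambda$, $\int(1+N)\,dm<\infty$ and $F<1$. If $h\in C^2(\mathbb R)$, $|z|^{-q}h(z)\to h_\pm$ as $z\to\pm\infty$, and $\mathcal A_qh=O(1+N)$, then*
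$$\int(\lambda-\mathcal A_q)h\,dm=h_+-Fh_-.\tag{3.2}$$

*Proof.* If $q>0$, put $h_0=N$. Then $\mathcal A_qh_0=O(N)$, because $q<\alpha$. If $q<0$, put $h_0=2N-z/(1+z^2)$. Then $N\le h_0\le3N$, and $\mathcal A_qh_0$ is bounded and tends to $-(1+q)$ at $\pm\infty$. In both cases, for large $\lambda$,
$$(\lambda-\mathcal A_q)h_0\ge c\,(1+N).$$

Let $A_\epsilon$ be the event that $\ell>\epsilon$ and $\frac12\le\|\vec x\|\le2$ on $[0,\epsilon]$. It increases to an almost sure event as $\epsilon\downarrow0$. On $A_\epsilon$, let $\tau_j$ be the first time after $\epsilon$ at which $x\ge j$, $|z|\ge j$ or $|\ln\psi|\ge j$. Then $\tau_j\uparrow\ell$. With $H(x)=e^{-\lambda x}\psi^qh(z)$, Itô's formula gives
$$\Big\langle\mathbf 1_{A_\epsilon}\int_\epsilon^{\tau_j}e^{-\lambda x}\psi^q(\lambda-\mathcal A_q)h\,dx\Big\rangle=\big\langle\mathbf 1_{A_\epsilon}\big(H(\epsilon)-H(\tau_j)\big)\big\rangle.\tag{3.3}$$
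For $h=h_0$, this shows that $\int(1+N)dm<\infty$, and bounds $\langle\mathbf 1_{A_\epsilon}e^{-\lambda\tau_j}\|\vec x(\tau_j)\|^q\rangle$ uniformly in $j$ and $\epsilon$. By Fatou's lemma $F<\infty$, and $F<1$ after increasing $\lambda$.

Choose $p>1$ with $pq\in(-1,\alpha)$, and apply the last bound with $(pq,p(\lambda-1))$ in place of $(q,\lambda)$. For general $h$, it shows that $\mathbf 1_{A_\epsilon}H(\tau_j)$ is uniformly integrable, and that its contribution from $\{\ell=\infty\}$ tends to zero. Now let $j\to\infty$ and then $\epsilon\to0$ in (3.3). Since $z(0^+)=+\infty$, and $z(\ell^-)=-\infty$ when $\ell<\infty$, we obtain (3.2). ∎

Let $G(s)=\int e^{-isz}m(dz)$. Take $h(z)=\int v(s)e^{-isz}ds$ in (3.2), with $v\in C_c^\infty(0,\infty)$, so that $h_\pm=0$. By (2.2), $s^{-q/2}G$ is a weak, hence classical, solution of (1.7). It is $O(s)$ because $G$ is bounded. Proposition 4(b) gives
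$$G(s)=m(\mathbb R)\,s^{q/2}u(s),\tag{3.4}$$
with $u$ normalised by (1.8).

### 3.2 The tails of the measure $m$

Let $\eta$ be smooth, with $\eta=0$ on $(-\infty,0]$ and $\eta'\in C_c^\infty(0,\infty)$. For $L\ge1$, put $h_L=|z|^q\eta(\pm z/L)$. Then
$$(-z^2\partial_z+qz)h_L=\mp L^{-1}|z|^{q+2}\eta'(\pm z/L).$$
The other terms of $(\lambda-\mathcal A_q)h_L$ are $O(1+N)$ uniformly in $L$, and tend to zero pointwise as $L\to\infty$. By (3.2) and dominated convergence, the measures $m_L(A)=L^{q+1}m(LA)$ converge vaguely on $\mathbb R\setminus\{0\}$:
$$m_L(dy)\to\big(\mathbf 1_{y>0}+F\,\mathbf 1_{y<0}\big)|y|^{-q-2}dy.\tag{3.5}$$
In particular, $m(L\le|z|\le2L)\le CL^{-q-1}$ for $L\ge1$.

Let $k$ be the integer with $k<q+1<k+1$, and put $\mathcal E(y)=e^{-iy}-\sum_{j\le k}(-iy)^j/j!$. Then
$$G(s)-\sum_{j\le k}\frac{(-is)^j}{j!}\int z^jdm=s^{q+1}\int\mathcal E\,dm_{1/s}.$$
We have $|\mathcal E(y)|\le C\min(|y|^k,|y|^{k+1})$. By the dyadic bound, the regions $|y|<\epsilon$ and $|y|>1/\epsilon$ contribute at most $C(\epsilon^{k-q}+s^{k-q}+\epsilon^{q+1-k})$ to the last integral. We may therefore use (3.5) to take the limit $s\to0$. Since
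$$\int_0^\infty\mathcal E(y)\,y^{-q-2}dy=\Gamma(-q-1)\,e^{i\pi(q+1)/2},$$
comparison with (3.4) and (1.8) gives
$$m(\mathbb R)\,\omega=\Gamma(-q-1)\big[e^{i\pi(q+1)/2}+Fe^{-i\pi(q+1)/2}\big].\tag{3.6}$$

### 3.3 Proof of Theorem 2

The imaginary part of (3.6) is
$$m(\mathbb R)\,\mathrm{Im}\,\omega=\Gamma(-q-1)\cos(\pi q/2)\,(1-F).$$
With (3.1), this proves (1.9) for large $\lambda$.

Let $\lambda_c$ be the abscissa of convergence of the integral in (1.9). By analyticity, (1.9) and (3.6) persist for $\lambda>\max(\lambda_c,0)$, and $\mathrm{Im}\,\omega$ has no zero there. By Landau's theorem, the abscissa of convergence of the Laplace transform of a positive measure is a singular point. Hence $\mathrm{Im}\,\omega(q,\lambda_c)=0$ if $\lambda_c>0$.

For $q<0$, (2.4) therefore forces $\lambda_c\le0$. For $q>0$, (2.1) gives $\lambda_c=\Lambda(q)>0$. ∎

## 4 Perturbative approach and formulae for all the cumulants

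In this section $\alpha>0$. Sections 4.1–4.3 prove Theorem 1.

### 4.1 The invariant distribution

The process $z$ has a stationary law on the compact projective line. This law is stationary for $\Pi_1$, so it is the measure of (F2), and has no mass at infinity. Stationarity and (2.2) give $T_\mu\hat f=0$. By (F2), for small $\epsilon\in(0,\min(1,\alpha))$,
$$\int_0^\infty|\hat f|^2s^{\epsilon-1}ds=C\iint|z-z'|^{-\epsilon}f(dz)f(dz')<\infty.\tag{4.1}$$
Thus $\hat f$ is the recessive solution for $q=\lambda=0$. By Proposition 4(c), it has no zero.

Write $\hat f_\mu$ to display the dependence on $\mu$. If $\mu\le0$, then $w$ is bounded, so $w\hat f_\mu$ is recessive for $T_{-\mu}$. Comparing values at $0$ gives $w\hat f_\mu=\hat f_{-\mu}$. This identity is unchanged by $\mu\to-\mu$, so it holds for all $\mu$. In particular $|w\hat f|\le1$, and after decreasing $\epsilon$ the integral in (4.1) is also finite for $w\hat f$.

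Near $0$ we have $\mathcal L(s)=O(s^\epsilon)$, so $(Pw\hat f')'=O(s^{\epsilon-1})$. Consequently
$$\hat f'(s)=\hat f'(0^+)+O(s^\epsilon),\qquad I'(s)=I'(0^+)+O(s^\epsilon).\tag{4.2}$$

### 4.2 A first order system

Let $q$ range over a small complex disc, and put $\lambda=\Lambda(q)$. By (F3) and Proposition 4(a), there is a recessive solution $u$, holomorphic in $q$ and equal to $\hat f$ at $q=0$. Define
$$r=(s/P)^{q/2}\,u/\hat f,\qquad\Theta=iPIr'.$$
The function $y=u/\hat f$ satisfies
$$(PIy')'=I\Big(\frac a{s^2}+\frac{i\lambda}s\Big)y,\qquad PIy'=-\Big(\frac Ps\Big)^{q/2}\Big(i\Theta+\frac{qIr}{2s}\Big).\tag{4.3}$$
Differentiating the second identity and using the first, we find
$$r'=-\frac{i\Theta}{PI},\qquad s\Theta'=\frac{q\Theta-\frac g2q^2Ir}{P}+\Big(\frac{iq}2I'-\lambda I\Big)r.\tag{4.4}$$

*Behaviour at infinity.* Proposition 4(d) with $v=w\hat f$ says that $PIy'\to0$. Since $Iy=w\hat fu$, Eq. (4.3) gives
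$$\Theta(s)=i\Big(\frac sP\Big)^{q/2}\bigg[\frac{q\,w\hat fu}{2s}-\int_s^\infty w\hat fu\,\Big(\frac a{t^2}+\frac{i\lambda}t\Big)dt\bigg].$$
By Proposition 4(a), (4.1) and the Cauchy–Schwarz inequality, $|\Theta(s)|\le Cs^{|q|/2}(s^{-1/4}+s^{-\epsilon/2})$. Hence $\Theta(s)\to0$ as $s\to\infty$, uniformly on a small disc.

*Behaviour at zero.* On $(0,1]$, the coefficients of the linear system for $(r',\Theta')$ are $O(1+|q|/s)$. On a small enough disc, Gronwall's lemma gives $|r|+|\Theta|\le Cs^{-\epsilon/4}$. So $r=r(0)+O(s^{3/4})$, where $r(0)$ is holomorphic in $q$ and equals $1$ at $q=0$. We rescale $u$ so that $r(0)=1$.

By (4.2) and (4.4),
$$s\Theta'=q\,\big(\Theta+b(q)\big)+O(s^{\epsilon/2}),\qquad b(q)=\frac i2I'(0^+)-\frac{\Lambda(q)}q-\frac{gq}2.$$
Shrink the disc so that $|q|\le\epsilon/4$. Integrating the derivative of $s^{-q}(\Theta+b)$ gives, uniformly on the disc,
$$\Theta(s)=-b(q)+d(q)\,s^q+O(s^{\epsilon/2}),\tag{4.5}$$
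with $d$ holomorphic.

### 4.3 Expansion in powers of $q$

Take $q$ small and positive. Integrating the first equation in (4.4) gives
$$r=1+ibs-\frac{i\,d(q)}{q+1}s^{q+1}+O(s^{1+\epsilon/2}).$$
As $s^{q/2}u=P^{q/2}\hat fr$, Eq. (4.2) shows that $\omega(q,\Lambda(q))=-i\,d(q)/(q+1)$. Theorem 2 then says that $\mathrm{Re}\,d(q)=0$. Hence all the Taylor coefficients of $d$ are imaginary, and so are those of $d(q)s^q$.

Expand $r=\sum r_nq^n$ and $\Theta=\sum\Theta_nq^n$, so that $r_0=1$ and $\Theta_0=0$. By Cauchy's inequalities, our uniform estimates pass to the coefficients. Thus $\Theta_n(\infty)=0$ and $r_n(0)=0$ for $n\ge1$, and the terms of order $q^n$ in (4.4) integrate to (1.3).

Finally, (4.5) shows that $\lim_{s\to0}\mathrm{Re}\,\Theta_n(s)$ is the coefficient of $q^n$ in
$$\frac{\Lambda(q)}q+\frac{gq}2+\frac12\,\mathrm{Im}\,I'(0^+).$$
For $n=0$ this gives $\gamma_1$, and for $n\ge1$ it gives (1.4). ∎

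### 4.4 Products of a fixed number of matrices

Let $g=0$ and $\mathcal L=\rho(1-\hat p)$. This is the Frisch–Lloyd model: $\delta$-impurities at Poisson points $x_1<x_2<\cdots$ of density $\rho$, with weights of characteristic function $\hat p(s)=\langle e^{-isv}\rangle$.

An impurity matrix fixes $\vec x_0$. So $\vec x(x_n^-)$ is obtained from $\vec x_0$ by $n$ i.i.d. matrices, each an impurity followed by a free propagation. These are the matrices $KN$ or $\widetilde KN$ of [8]. They preserve no probability measure, since an impurity preserves only $\delta_\infty$, which free propagation moves. They also have a positive moment. Hence (F3) applies and defines their GLE $\widetilde\Lambda$. As in [8], write $e^{-\widetilde\Lambda(q)}=\sum\lambda_n(-q)^n/n!$.

**Corollary 6.** *Under (H) and $\alpha>0$, the formulae of Theorem 1 hold with each $\gamma_n$ replaced by $(-1)^{n+1}\rho\lambda_n$, provided the sum over $k$ in (1.3) is multiplied by $\hat p(t)$.*

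*Proof.* Let $\mathscr N(x)$ count the impurities in $[0,x]$, and let a subscript denote a modified density. For small $q>0$ and any $\xi>0$,
$$\sum_{n\ge1}\xi^{n-1}\langle\|\vec x(x_n^-)\|^q\rangle=\rho\int_0^\infty\langle\xi^{\mathscr N(x)}\|\vec x(x)\|^q\rangle dx=\rho\int_0^\infty e^{-\rho(1-\xi)x}\langle\|\vec x(x)\|^q\rangle_{\xi\rho}\,dx.$$
The growth rate $\Lambda_{\xi\rho}(q)-\rho(1-\xi)$ of the integrand is finite and convex in $\ln\xi$, hence continuous. It therefore vanishes at the radius of convergence $\xi=e^{-\widetilde\Lambda(q)}$.

Put $\lambda=\rho(1-e^{-\widetilde\Lambda(q)})$. Then $\lambda+\xi\rho(1-\hat p)=\lambda\hat p+\mathcal L$. So Theorem 2, at density $\xi\rho$, gives $\mathrm{Im}\,\omega=0$ for Eq. (1.7) with $\lambda$ replaced by $\lambda\hat p(s)$.

Multiplication by $\lambda\hat p$ is a small bounded perturbation, so Proposition 4(a,d) still holds near $q=\lambda=0$, by the argument of §A.3. Moreover $\hat p=1+O(s^\epsilon)$. Sections 4.2 and 4.3 therefore apply with $\lambda I$ replaced by $\lambda\hat pI$. ∎

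The case $n=1$ is the formula of [8] for $\lambda_2$.

### 4.5 Illustration 1: the Dirac equation

Let $Y=0$, $g>0$, $\kappa=\mu/g$ and $E=-k^2\ne0$. Take $k>0$ if $E<0$, and $k=-i\sqrt E$ if $E>0$. In the variable $P$, the equation $T_\mu u=0$ reads $Pu_{PP}+(1+\kappa)u_P=k^2u/(4g^2)$. Its recessive solution is $P^{-\kappa/2}K_\kappa(k\sqrt P/g)$, where $K_\kappa$ is the Macdonald function. All the cumulants are thus determined by
$$I(s)=\frac{K_\kappa\big(k\sqrt{1+2igs}/g\big)^2}{K_\kappa(k/g)^2}.$$

For $k>0$ we have $\gamma_1=-kK_\kappa'(k/g)/K_\kappa(k/g)$, and $2\gamma_1I-iI'$ vanishes at $s=0$. Rotating the contour in (1.5) to the negative imaginary axis gives
$$\gamma_2=-g+\frac4{K_\kappa(k/g)^2}\int_1^\infty\frac{K_\kappa(kt/g)\,\big[\gamma_1t\,K_\kappa(kt/g)+k\,K'_\kappa(kt/g)\big]}{t^2-1}\,dt.$$
This single integral replaces the multiple integrals of [16]. For $\mu=0$ and $k\to\infty$, expanding the Macdonald functions gives $\gamma_2\simeq g^2/(4k)$, in agreement with [16].

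### 4.6 Illustration 2: a check on the third cumulant

Whenever $\Theta_1r_1\to0$ at infinity, integration by parts turns the last term of (1.6) into $6\,\mathrm{Im}\int_0^\infty\Theta_1^2/(PI)\,ds$.

For $g=0$ and $\mathcal L=c|s|$, write $\sqrt{E+ic}=k+i\gamma_1$. Then $I=e^{-2(k+i\gamma_1)s}$ and $\Theta_1=ik\,\mathrm E_1(2(k+i\gamma_1)s)$, where $\mathrm E_1$ is the exponential integral. The first two terms of (1.6) integrate to zero. Since $\int_0^\infty e^t\mathrm E_1(t)^2dt=\pi^2/6$, we get
$$\gamma_3=\frac{\pi^2}2\,\frac{k^2\gamma_1}{k^2+\gamma_1^2}.$$
This reproduces the high energy ratio $\gamma_3/\gamma_1\to\pi^2/2$ of [12,13].

## 5 The symmetry of the GLE

### 5.1 Symmetry between two zeros

Fix $\lambda>0$ and put $\nu=q+1$. For $-2<q<0$, Appendix B provides a solution $e_q=s^{-q/2}(1+O(s))$ of (1.7), analytic in $q$, with $J(0^+)=0$. Equation (1.7) is invariant under $q\to-2-q$, so $e_{-2-q}$ is also a solution. By Proposition 4(c) and (2.3), neither is recessive.

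With $u$ recessive and $\mathcal W$ the Wronskian, the formula
$$\omega=-\,\mathcal W[u,e_q]\,/\,\mathcal W[u,e_{-2-q}]$$
therefore extends $\omega$ to a nonvanishing analytic function of $\nu\in(-1,1)$. It equals $-1$ at $\nu=0$, and is inverted by $\nu\to-\nu$. So the continuous argument $\varphi(\nu)$ of $-\omega$, with $\varphi(0)=0$, is odd and analytic.

For $0<\nu<1$, Eq. (3.6) holds with $0\le F<1$ and $\Gamma(-\nu)<0$. It gives $0<\varphi\le\pi\nu/2$ and
$$F=\frac{\sin(\pi\nu/2-\varphi)}{\sin(\pi\nu/2+\varphi)}.$$
The right side is even and analytic on $(-1,1)$, including at $0$ because $\varphi'(0)\ge0$.

Now $F$ is the Laplace transform, in $(\lambda,\nu)$, of the law of $(\ell,\ln|\chi(\ell)|)$ weighted by $|\chi(\ell)|^{-1}$. By Landau's theorem, it converges and is even for $|\nu|<1$ and all $\lambda>0$. By uniqueness of Laplace transforms, the weighted law is symmetric in its second variable. Thus, in $[0,\infty]$,
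$$F(q,\lambda)=F(-2-q,\lambda)\qquad\text{for all real }q,\lambda.\tag{5.1}$$

### 5.2 Proof of Theorem 3

Let $q,\lambda$ be real. As in (3.1),
$$\int_0^\infty e^{-\lambda x}Z_q\,dx=S\sum_{n\ge0}F^n,\qquad S=\Big\langle\int_0^\ell e^{-\lambda x}\|\vec x\|^qdx\Big\rangle>0.$$

Suppose that $\ell<\infty$ with positive probability. Choose $L$ so that the event $\{\ell\le L,\ \sup_{x\le L}\|\Pi_x\|\le L\}$ has positive probability. On this event, every solution vanishes in $(0,L]$ by Sturm's separation theorem, and norms change by a factor between $1/L$ and $L$. The Markov property at $x$ gives
$$\big\langle e^{-\lambda x}\|\vec x(x)\|^q\,\mathbf 1_{x<\ell}\big\rangle\le C\,\big\langle e^{-\lambda\ell}|\chi(\ell)|^q\,\mathbf 1_{x<\ell\le x+L}\big\rangle.$$
Integrating over $x$ yields $S\le CLF$. So the Laplace transform of $Z_q$ is finite exactly when $F(q,\lambda)<1$, and (5.1) proves the symmetry.

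If $Y(x)-Ex$ is nondecreasing, (1.2) gives $\chi\ge e^W$ and $\chi\psi\ge\int_0^xe^{2W}$. Then $Z_q$ is bounded for each $q<0$. Hence $\Lambda(-2-q)\le0<q\gamma_1\le\Lambda(q)$ for $q>0$. ∎

## 6 Conclusion

Under (H) and $\alpha>0$, a single differential equation, the one for $\hat f$, has to be solved in order to obtain every cumulant of the model (1.2) by quadratures. Two questions are not settled here.

(i) A mass with jumps makes (1.7) nonlocal in $s$, so our method does not cover the Dirac equation with a general Lévy mass.

(ii) One expects the formula for a given $\gamma_n$ to require only logarithmic moments of the jumps. Our proof uses a power moment.

## Appendix A Boundary condition at infinity

### A.1 A lower bound

We first show that there are $C,\delta>0$ such that, in $L^2(ds/s)$,
$$\|v\|\le C\|(T_{\pm\mu}-\lambda)v\|\qquad(v\in C_c^\infty(0,\infty),\ \mathrm{Re}\,\lambda>-\delta).\tag{A.1}$$
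The argument uses the holomorphic discrete series, whose relevance at $q=0$ was noted in [10].

For $\mathrm{Im}\,z<0$, put $h_v(z)=\int v(s)e^{-isz}ds$. Plancherel's theorem gives $\int|h_v|^2d^2z=\pi\|v\|^2$, and (2.2) gives $\mathcal A_{-2}h_v=h_{T_{-\mu}v}$.

Start (1.2) from the complex vector $(z,1)^{\rm T}$, and set $S_xh(z)=\langle\psi(x)^{-2}h(z(x))\rangle$. Since $\mathrm{Im}\,z(x)=|\psi(x)|^{-2}\,\mathrm{Im}\,z$,
$$|S_xh(z)\,\mathrm{Im}\,z|\le\big\langle|h(z(x))\,\mathrm{Im}\,z(x)|\big\rangle.$$
The hyperbolic area is $d^2z/(\mathrm{Im}\,z)^2$, so (F1) gives $\|S_x\|\le Ce^{-2\delta x}$ on $L^2(d^2z)$.

For continuous $v$ with compact support in $(0,\infty)$, the function $h_v(z)\,\mathrm{Im}\,z$ is bounded. The local martingale in Itô's formula is therefore a martingale, and for $v\in C_c^\infty(0,\infty)$,
$$e^{-\lambda x}S_xh_v=h_v+\int_0^xe^{-\lambda t}S_t\,h_{(T_{-\mu}-\lambda)v}\,dt.$$
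Letting $x\to\infty$ proves (A.1) for $T_{-\mu}$. Hypothesis (H) does not involve the sign of $\mu$, so the other case follows too.

### A.2 Growth of solutions

We always have $\mathcal L(s)=O(s^2)$ at infinity. For $s\ge1+|a|+|\lambda|$, Eq. (1.7) thus reads $u''=O(1)u'+O(s)u$, with constants independent of $q$ and $\lambda$. After rescaling an interval of length $\Delta=cs^{-1/2}$ to $[0,1]$, it is a small perturbation of $u''=0$. Hence
$$|u(s)|^2+\Delta^2|u'(s)|^2\le\frac C\Delta\int_s^{s+\Delta}|u|^2dt.\tag{A.2}$$
If $Y$ has bounded variation, then $\mathcal L(s)=O(s)$ and we take $\Delta=c$ instead. By (A.2), recessive solutions are $O(s^{3/4})$, and $u=O(s)$ implies $J=O(s^4)$.

**Lemma 7.** *There is $\lambda_0$ such that, for real $q$ and $\lambda\ge\lambda_0$, the solutions that are $O(s)$ at infinity form a space of dimension at most one.*

*Proof.* Otherwise, some nonzero solution of this kind vanishes at $s=1$. By (2.3), $J>0$ for $s>1$. We show that this contradicts $J=O(s^4)$. Assume $\lambda\ge1$.

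If $g>0$, then $J\le C(|u|^2+|u||su'|)\le C\lambda^{-1/2}sJ'$. So $J$ grows at least like $s^{\sqrt\lambda/C}$, a contradiction for large $\lambda$.

Let $g=0$. The function $\sqrt R$ is even and subadditive, so $\lambda+R(t)\asymp\lambda+R(s)$ for $|t-s|\le1$. By (A.2), $J(s)\le C\Delta^{-2}\int_s^{s+\Delta}|u|^2$. Then (2.3) gives
$$J(s+\Delta)\ge J(s)\big[1+c\,\Delta^2(\lambda+R(s))/s\big].$$
The quantity $\Delta^2(\lambda+R)/s$ is bounded, uniformly in $\lambda$, for $s\ge\lambda$. Iterating, we get
$$\ln J(s)\ge c\int_1^{s}\Delta(t)\,\frac{\lambda+R(t)}{t}\,dt-O(1),$$
with $c$ independent of $\lambda$.

If $Y$ has bounded variation, the right side is at least $c\lambda\ln s-O(1)$, a contradiction for large $\lambda$. Otherwise the Lévy–Khintchine formula gives $\int_1^\infty Rt^{-2}dt=\infty$. Then $\int_1^sRt^{-3/2}dt$ cannot be $O(\ln s)$, as summation over dyadic intervals shows. This is again a contradiction. ∎

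### A.3 Proof of Proposition 4

We adapt Weyl's limit-point argument. Restrict $q$ to an arbitrary disc centred at $0$, and work in $L^2((s_0,\infty),ds/s)$. For $s_0$ large, (A.1) remains true for $T_{\pm\mu}+ia/s-\lambda$.

The two minimal operators are then injective with closed range. By duality, the two maximal operators are surjective. Their domains do not depend on $(q,\lambda)$. The dimensions $n_\pm$ of their kernels are Fredholm indices, hence constant in $(q,\lambda)$, and Lemma 7 gives $n_\pm\le1$.

For $T_\mu$, the maximal operator has index $n_+$ and the minimal one has index $-n_-$. Therefore
$$n_++n_-=\dim(\mathfrak D_{\max}/\mathfrak D_{\min})\ge2,$$
where the inequality holds because $v(s_0)$ and $v'(s_0)$ vanish on $\mathfrak D_{\min}$. It follows that $n_\pm=1$, and that these two conditions characterise $\mathfrak D_{\min}$ within $\mathfrak D_{\max}$.

The kernel of a holomorphic family of surjective Fredholm operators varies holomorphically. With (A.2), this proves (a). Lemma 7 then gives (b).

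Let $u$ be recessive, and cut it off near $s_0$ to obtain $\tilde u\in\mathfrak D_{\min}$. For $v$ as in (d), $\int(vT_\mu\tilde u-\tilde uT_{-\mu}v)\,ds/s=0$. The integrand is $-i$ times the derivative of $P(v\tilde u'-v'\tilde u)+2i\mu\tilde uv$. This proves (d).

For (c), approximate $\tilde u$ in graph norm by compactly supported functions $v_n$. The convergence also holds locally in $C^1$. Integrate $\mathrm{Re}(\bar v_nT_\mu v_n)/t$ by parts over $(s,\infty)$ and apply Fatou's lemma. For $s$ beyond the cutoff, this gives
$$-J(s)\ge\int_s^\infty\Big[\frac{\lambda+R}t|u|^2+2gt|u'|^2\Big]dt.$$
The right side is positive. Indeed, $u$ is not constant on $(s,\infty)$, and if $g=0$ then $R>0$ almost everywhere by (H). Since $J$ is nondecreasing, (c) follows. ∎

## Appendix B Behaviour for $s\to0$

For $\phi=s^{q/2}u$, Eq. (1.7) becomes
$$(s^{-q}Pw\phi')'=s^{-q-1}\beta\phi,\qquad\beta=iw\big[\lambda+\mathcal L-iEs+\mu q-\tfrac g2q^2\big].\tag{B.1}$$

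Let $q\in(-1,\alpha)$ be non-integer. If $q>0$, choose $q'$ with $q<q'<\min(\alpha,\lceil q\rceil)$. Then $\beta$ is a polynomial plus $O(s^{q'})$. The Frobenius recursion divides only by the numbers $j(j-1-q)\ne0$. It therefore produces a polynomial $p$ of degree less than $q+1$, with $p(0)=1$, whose residual
$$\varepsilon=(s^{-q}Pwp')'-s^{-q-1}\beta p$$
is integrable at $0$. If $q<0$, the choice $p=1$ has the same property.

The correction $\eta=\phi-p$ is obtained from the Volterra system
$$\eta(s)=\int_0^s\frac{t^q\,\sigma(t)}{Pw}\,dt,\qquad\sigma(s)=\sigma_0+\int_0^s\big(t^{-q-1}\beta\eta-\varepsilon\big)dt.$$
Picard iteration converges, because $|\eta(s)|\le Cs^{q+1}\sup_{[0,s]}|\sigma|$. Taking $\sigma_0=0$ gives a solution $\phi_0=p+o(s^{q+1})$. Taking $p=\varepsilon=0$ and $\sigma_0=q+1$ gives a solution $\phi_1\sim s^{q+1}$. Both are entire in $\lambda$.

The flux associated with $\phi_1$ is $O(s^{q+1})$. For $\lambda>0$, the flux of the recessive solution is negative and nondecreasing, so it cannot tend to $0$ at the origin. The recessive solution can therefore be normalised so that $\phi=\phi_0+\omega\phi_1$. This proves (1.8), and $\omega$ is analytic in $\lambda$ by Proposition 4(a).

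For $-1<q<0$, we have $J(0^+)=(q+1)\,\mathrm{Im}\,\omega$, which proves (2.4).

Finally, for these values of $q$ the equation for $\phi_0$ can be written as
$$\phi_0(s)=1+\int_0^s\frac{dt}{P(t)w(t)}\int_0^1y^{-q-1}\beta(ty)\phi_0(ty)\,dy.$$
Its Picard iteration converges throughout the half-plane $\mathrm{Re}\,q<0$. The solution is holomorphic in $q$ and has bounded derivative near $s=0$. For real $q<0$, the function $e_q=s^{-q/2}\phi_0$ has flux $O(s^{-q})\to0$, as used in Section 5.
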